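# HAN'S ALGORITHM CAN TAKE EXPONENTIALLY MANY ITERATIONS ON UNBALANCED INCONSISTENT TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A transportation problem whose demand exceeds its supply has no feasible plan. Carp, Popa and Serban treat it by applying Han's least squares algorithm to its primal-dual system of inequalities. The algorithm is known to be finite. We prove that it is not polynomial, even on these systems. For infinitely many $N$ we construct an inconsistent $N\times N$ problem, with integer data of $O(N\log N)$ bits, on which it takes more than $2^{N/4}$ iterations in exact arithmetic. The run starts from the cheapest least squares plan and zero dual variables. Each of the following $\lfloor 2^{N/4}\rfloor$ iterates ships negative amounts and has relative objective error above $1/N$. The projection-based variants behave in the same way when their number of inner iterations is large enough. A single row, the duality gap, keeps the matrix from being totally unimodular. On totally unimodular systems with integer right-hand sides, we show that the number of iterations is polynomial.*

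**Key words:** *inconsistent linear inequalities, least squares solutions, Han's algorithm, transportation problem, worst-case complexity, total unimodularity*

## 1. Introduction

Let sources have supplies $s_i$, let destinations have demands $d_j$, and let $c_{ij}$ be the unit cost of the route $(i,j)$. The transportation problem asks for a plan $y=(y_{ij})$ solving

$$\min\langle c,y\rangle\quad\text{s.t.}\quad \sum_i y_{ij}\ge d_j,\qquad \sum_j y_{ij}=s_i,\qquad y\ge0. \tag{1.1}$$

It is **unbalanced and inconsistent** when the deficit $\Delta=\sum_j d_j-\sum_i s_i$ is positive.

Carp, Popa and Serban (2014, 2016) split each equation into two inequalities and combine the program with its dual. With $u=(v,p,q)$ and $\hat d=(d,s,-s)$, the primal-dual system is

$$\begin{aligned}
&\text{primal rows:}&& d_j-\sum_i y_{ij}\le0,\quad \pm\Big(\sum_j y_{ij}-s_i\Big)\le0,\quad -y\le0,\\
&\text{dual rows:}&& v_j+p_i-q_i\le c_{ij},\quad -v\le0,\quad -p\le0,\quad -q\le0,\\
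&\text{gap row:}&& \langle c,y\rangle-\langle\hat d,u\rangle\le0.
\end{aligned}\tag{1.2}$$

Write it as $Ax\le b$, where $x=(y,u)$. A least squares solution is a minimizer of

$$f(x)=\tfrac12\|(Ax-b)_+\|^2,$$

and $f^*$ denotes the minimum. The *residual* of row $i$ is $(Ax-b)_i$, and its *slack* is the negative of its residual. Han (1980) proposed the following method.

**Algorithm H.** *Given $x^0$, for $k=0,1,\dots$:*

**Step 1.** *Let $I_k$ be the set of rows with nonnegative residual at $x^k$, and put $d^k=A_{I_k}^+(b_{I_k}-A_{I_k}x^k)$. Stop if $d^k=0$.*

**Step 2.** *Let $\lambda_k$ be the smallest minimizer of $\lambda\mapsto f(x^k+\lambda d^k)$.*

**Step 3.** *Put $x^{k+1}=x^k+\lambda_kd^k$.*

**Theorem 1** (Han, 1980). *In exact arithmetic, algorithm H reaches a least squares solution after finitely many iterations, from any starting point.*

Later work made the iterations cheaper. Bramley and Winnicka (1996) used QR factorization with column pivoting. Carp et al. (2015, 2016) replaced the pseudoinverse by $J$ iterations of a projection method. The Kaczmarz Extended method (Popa, 1998) gives their algorithm **HKE**, and the Diagonal Weighting Extended method (Popa, 2010) gives **HDWE**. They ran both on (1.2) from points $(y^0,0)$ with $y^0\ge0$.

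These improvements leave open how many outer iterations are needed. Exponential examples are known for related methods, including Wolfe's (De Loera et al., 2020) and that of Lawson and Hanson (Disser and Mosis, 2026). Those methods add one index at a time, whereas H can change many indices in one step. We know of no published superpolynomial lower bound for H.

Our main result, Theorem 2, gives the lower bound $2^{N/4}$ for the system (1.2) of an inconsistent $N\times N$ problem, with a starting point of the above form. It applies to approximate as well as exact solution. Corollary 1 transfers it to HKE and HDWE for large $J$. Theorem 3 shows that H becomes polynomial for integer data when the gap row is deleted.

The construction uses three earlier ideas: the nested network of Zadeh (1973), in a form close to that of Disser and Skutella (2019); the node splitting of Orden (1956); and the interpretation of dual variables as heights of bodies, as in Hénon (2002).

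Zadeh's network is designed for methods that release one constraint at a time. We add two devices to handle H. Two copies of the network take turns, one stopping the motion while the other recovers from a multiple release. In addition, two bodies with almost equal speeds create one very large residual, which forces the next release to have step length almost exactly $1$.

Section 2 constructs the problems, Section 3 follows the algorithm on them, and Section 4 treats systems without the gap row.

## 2. A family of unbalanced inconsistent problems

### Nodes and links

Let $n$ be large, $N=4n+13$ and $T=2^{n+2}$. There are $N$ nodes: a driver $Z$ and two copies, numbered $\iota=0,1$, of

$$X,\ X',\ Y,\ B,\ U_1,\dots,U_{n+1},\ V_1,\dots,V_{n+1}.$$

Their heights are subject to the inequalities in Table 1, called *links*.

Table 1: The links of copy $\iota$, where $1\le k\le n$

| Owner | Links | Rank of owner |
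|---|---|---|
| $X$ | $X\le Z-\iota/2$ | $n+3$ |
| $X'$ | $X'\le X$ (the *slow link*) | $n+3$ |
| $U_{n+1}$ | $U_{n+1}\le X'$ | $n+2$ |
| $B$ | $B\ge0$ (the *floor link*) | $n+2$ |
| $V_{n+1}$ | $V_{n+1}\le U_{n+1}$, $\ V_{n+1}\le B+2$ | $n+1$ |
| $Y$ | $Y\le U_{n+1}$, $\ Y\le B+1$ | $1$ |
| $U_k$ | $U_k\le U_{k+1}$, $\ U_k\le V_{k+1}+2^k-1$ | $k$ |
| $V_k$ | $V_k\ge V_{k+1}$, $\ V_k\ge U_{k+1}-2^k$ | $k$ |

The driver has rank $n+4$. The node on the right of a link is its *support*. A floor link is supported by the *floor*, an extra vertex of height $0$. Except in slow links, a supporting node has higher rank than the owner. Each node belongs to at most five links.

Call $B,V_1,\dots,V_n$ *sinking* nodes, and call all other nodes *rising*. For $\theta\ge1/2$, define heights $\pi(\theta)$ recursively. Put $\pi_Z=\theta$. Place each rising node as high, and each sinking node as low, as its own links allow. These heights lie in $[0,\theta]$ and are continuous and nondecreasing in $\theta$.

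**Lemma 1.** *For $1\le t\le T$ and $t/2<\theta<(t+1)/2$, every node other than $Z$ owns exactly one tight link. These links form a forest $\mathcal F_t$, independent of $\theta$, rooted at $Z$ and at the floor. The links tight at $\theta=1/2$ are those of $\mathcal F_1$.*

*For $t\ge2$, the links tight at $t/2$ are those of $\mathcal F_{t-1}\cup\mathcal F_t$, and*

$$\mathcal F_t=(\mathcal F_{t-1}\setminus\{l_t^{\rm out}\})\cup\{l_t^{\rm in}\}.$$

*The two exchanged links have the same owner, which lies in copy $t\bmod2$.*

**Proof.** In copy $\iota$, put $\theta'=\theta-\iota/2$ and $w_k=\pi_{U_k}-\pi_{V_k}$. The node $Y$ switches links at $\theta'=1$, and $V_{n+1}$ switches at $\theta'=2$. Moreover,

$$w_{n+1}=(\theta'-2)_+,\qquad w_k=\min\{w_{k+1},\ 2^k-1,\ 2^{k+1}-1-w_{k+1}\}.$$

Let $w_{k+1}$ run over $[0,2^{k+1}-1]$. We claim that, among $U_1,V_1,\dots,U_k,V_k$, exactly one node switches at each interior integer, and that no node has two tight links otherwise.

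Indeed, $U_k$ switches at $2^k-1$ and $V_k$ switches at $2^k$. On $[2^k-1,2^k]$, the value $w_k$ is an endpoint of its range. On each of the two remaining intervals, $w_k$ traverses $[0,2^k-1]$ with slope $\pm1$. The claim follows by induction.

Thus each copy has one switch at each of $\theta'=1,\dots,2^{n+1}$. The shift by $1/2$ interleaves the two copies. ∎

A node is *moving* in $\mathcal F_t$ if its root is $Z$, and *resting* otherwise. Its height has slope $1$ or $0$, respectively. We record three consequences of the construction.

- Each of $l_t^{\rm out}$ and $l_{t+1}^{\rm in}$ has one moving and one resting end in $\mathcal F_t$. Raising the moving end increases the slack of the former and decreases that of the latter.
- At $\theta=t/2$, all slacks are multiples of $1/2$. Those in copy $t\bmod2$ are integers.
- The two nodes $B$ and the node $Y$ of copy $0$ are resting for all $t\ge2$. Call these three nodes *exceptional* and the others *ordinary*. Every ordinary node is moving in $\mathcal F_2$.

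### Supplies, demands and costs

Put

$$\Lambda=100N,\quad M=\Lambda^{n+4},\quad H=M^{21},\quad F=MH,\quad K=M^4H,\quad L=M^5H,\quad \Omega=M^C.$$

Here $C$ is a sufficiently large absolute integer. **Throughout, $o(1)$ denotes a quantity of absolute value at most $M^{C_0}/\Omega$, for an absolute constant $C_0$ independent of $C$.** We write $o(a)$ for $a\cdot o(1)$.

Give node $i$ the *force* $F_i=\pm H\Lambda^{\operatorname{rank}i}$, with the positive sign for rising nodes. Then add $1$ to the force of each $X'$. Write $F(S)=\sum_{i\in S}F_i$. We have

$$F_Z=F,\qquad \sum_{i\ne Z}|F_i|\le\frac{F}{20N}. \tag{2.1}$$

If $S$ is a subtree of $\mathcal F_t$ with top node $i$, then $F(S)$ has the sign of $F_i$, and $|F(S)|\ge|F_i|/2$.

Each node provides one source and one destination. Set

$$s_B=100F,\qquad s_i=L\ \text{ for the other nodes},\qquad d_i=s_i+F_i.$$

Then $\Delta=F(1+O(1/N))>0$.

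Every link other than a floor link has the form $\pi_j\le\pi_i+\ell_{ij}$, and we identify it with the route $(i,j)$. No link has $j=Z$. The routes $(i,i)$ are called *ties*, and $\ell_{ii}=0$. Define

$$\pi_i^0=K\pi_i(1/2)+d_B-k_iM^2,\qquad a_{ij}=K\ell_{ij}+\pi_i^0-\pi_j^0.$$

In copy $1$, take $k_B=0$, $k_X=1$, $k_{X'}=2$, and $k_i=3$ for its other nodes. Outside copy $1$, take $k_i=0$. The values of $a_{ij}$ are therefore:

- $M^2$ on the links owned by $X,X',U_{n+1}$ of copy $1$;
- $0$ on the ties and the other routes of $\mathcal F_1$;
- at least $K/4$ on the links outside $\mathcal F_1$.

Since $\mathcal F_1$ is a forest, there are integers $\varphi_i$ with $|\varphi_i|\le N$ and $\varphi_j-\varphi_i=1$ on its routes. The costs are

$$c_{ij}=\begin{cases}
d_j+s_i+a_{ij}&\text{on ties and links},\\
\Omega+s_i+\varphi_i&\text{if }j=Z\ne i,\\
\Omega&\text{otherwise}.
\end{cases}\tag{2.2}$$

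All data are positive integers.

For a dual vector $u$, define the *heights* of destination $j$ and source $i$ as

$$v_j-d_j+\pi_j^0\qquad\text{and}\qquad q_i-p_i+s_i+\pi_i^0. \tag{2.3}$$

The dual residual of a tie or link $(i,j)$ is the first height minus the second, minus $K\ell_{ij}$. Destination $B$ has height $v_B$, so its floor link is the row $-v_B\le0$. Thus the links, enlarged by the factor $K$, are dual rows of (1.2).

### The starting plan

Put $\sigma=\Delta/(2N)$ and

$$y^0_{ii}=d_i-\sigma,\quad y^0_{iZ}=2\sigma-F_i\quad(i\ne Z),\qquad y^0_{ZZ}=s_Z+\sigma.$$

These *basic* entries are positive and form a spanning tree of the transportation graph. All other entries are zero. The row sums are $s_i+\sigma$ and the column sums are $d_j-\sigma$.

Let $P$ be the matrix of the primal rows with nonnegative residual at $y^0$. These are the demand rows, the rows $\sum_jy_{ij}\le s_i$, and the nonbasic sign rows. It has full column rank. Define

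$$\hat y=(P^TP)^{-1}c,\qquad \omega=\langle c,\hat y\rangle=\|P\hat y\|^2.$$

To allow a final rescaling, we temporarily multiply the gap row by an arbitrary $W\ge1$. Put

$$\varepsilon=W^{-2},\qquad \omega'=\omega+\varepsilon,\qquad G(u)=\langle c,y^0\rangle-\langle\hat d,u\rangle,\qquad \mu=G(0)/\omega'.$$

All estimates below are uniform in $W$.

**Lemma 2.**

*(i) We have $f^*=\Delta^2/(4N)$. Every least squares solution has $y\ge0$, and $y^0$ is the cheapest plan occurring in such a solution.*

*(ii) Up to factors $1+O(1/N)$, the numbers $G(0)$, $\omega$ and $\mu$ equal $\Omega\Delta$, $N^2\Omega^2$ and $\Delta/(N^2\Omega)$.*

*(iii) At $y=y^0-\gamma\hat y$, with $0<\gamma\le2\mu$, the rows of $P$ have positive residuals and the other primal rows have negative residuals. The primal rows contribute $f^*+\omega\gamma^2/2$ to $f$, and*

$$\sum_{i,j}(-y_{ij})_+=\gamma N^2\Omega\,(1+O(1/N)).$$

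**Proof.** Write $-P\hat y=(\beta,\alpha,\nu)$, according to the demand, supply and sign rows. This is the minimal norm solution of

$$\nu_{ij}=c_{ij}+\alpha_i-\beta_j,\qquad \nu_{ij}=0\ \text{ on basic routes}.$$

Hence $\nu_{ij}=c_{ij}-c_{jj}+c_{jZ}-c_{iZ}$ is the usual reduced cost.

On a link with $i\ne Z$, it equals $a_{ij}+\varphi_j-\varphi_i$, which is positive and $o(\Omega)$. On the other nonbasic routes with $i\ne Z$, it equals $(1+o(1))\Omega$. On nonbasic routes with $i=Z$, it equals $(1+o(1))\Omega$ or $(2+o(1))\Omega$.

A common shift makes all potentials other than $\alpha_Z,\beta_Z$ equal to $o(\Omega)$. Minimality therefore gives $\|(\alpha,\beta)\|^2\le3\Omega^2$. Also $\sum_{i\ne Z}y^0_{iZ}=F-\Delta/N$. These facts prove (ii).

For every $y$, the residuals of the $2N$ demand and supply rows of $P$ sum to $\Delta$. Thus $f\ge\Delta^2/(4N)$, and equality forces $y$ to be nonnegative with the same margins as $y^0$. Equality holds at $y^0$ if $p=0$ and all $v_j,q_i$ have one sufficiently large common value. Positivity of the reduced costs completes (i).

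At $y^0-\gamma\hat y$, the demand and supply residuals of $P$ are $\sigma+O(\Delta/N^2)>0$. The nonbasic entries are $-\gamma\nu_{ij}<0$. The margin equations show that the diagonal entries are positive and that, for $i\ne Z$,

$$y_{iZ}=2\sigma-F_i+\gamma\Big(\alpha_i+\beta_i+\sum_j\nu_{ij}-\sum_j\nu_{ji}\Big).$$

The bracket is $O(\Omega)$, since node $i$ belongs to at most five links. So $y_{iZ}>0$ by (2.1). Finally, the residual of $P$ at $y^0$ is orthogonal to the range of $P$. This gives the stated contribution to $f$, and summing the $\nu_{ij}$ completes (iii). ∎

## 3. Algorithm Han on the primal-dual system

For later use we allow arbitrary treatment of zero residuals. In an *admissible run*, $I_0$ is chosen as in H. For $k\ge1$, the set $I_k$ may be any set containing all rows with positive residual and none with negative residual. We study an arbitrary admissible run from $(y^0,0)$.

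### Reduction to the dual variables

Let $D$ be the matrix of the dual rows, and let $r(u)$ be their residual vector. The matrix $D$ is totally unimodular, so every row submatrix satisfies $\|D_I^+\|\le3N$. To see this, solve a consistent system using a largest nonsingular square submatrix, whose inverse has entries $0,\pm1$.

For $y=y^0-\gamma\hat y$, put $g=(G(u)-\omega\gamma)/\varepsilon$ and $e=g-\gamma$. Then

$$\gamma=\frac{G(u)-\varepsilon e}{\omega'},\qquad g=\frac{G(u)+\omega e}{\omega'}.$$

If $0\le\gamma\le2\mu$ and $g\ge0$, Lemma 2 gives $f=f^*+\Phi$, where

$$\Phi(u,e)=\frac{G(u)^2+\varepsilon\omega e^2}{2\omega'}+\frac12\|r(u)_+\|^2. \tag{3.1}$$

Call $(u,e)$ *regular* if

$$\|u\|_\infty\le3L,\qquad |e|\le\mu/4,\qquad r_i(u)\le\mu H^3\ \text{ for all }i.$$

At a regular point,

$$G(u)=(1+o(1))G(0),\qquad \gamma=(1+o(1))\mu,\qquad g\ge\mu/2. \tag{3.2}$$

At such a point, and at $x^0$, Step 1 uses $P$, the gap row, and a set $I$ of dual rows. The normal equations in $y$ show that the target $x^k+d^k$ satisfies $y-y^0=-g\hat y$. It therefore has $e=0$.

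All solutions of the least squares subproblem have the same $y$, because $P$ has full column rank. Consequently, the $u$-part of the target is the nearest minimizer of

$$G(u)^2/\omega'+\|r_I(u)\|^2. \tag{3.3}$$

We may thus compute the run using (3.1) and (3.3). Each line minimizer found below is unique and regular. Near it on the line, $f=f^*+\Phi$, so by convexity it is also the unique line minimizer of $f$.

**Lemma 3.** *Suppose that the current point is regular or is $x^0$, and that the rows of $D_I$ are independent. Let $\Pi$ be the orthogonal projection onto $\ker D_I$. Along the step, $e$ is multiplied by $1-\lambda$.*

*(i) **Sliding step.** Suppose $\Pi\hat d\ne0$. Then $G$ and $r_I$ are also multiplied by $1-\lambda$. In a time variable $\tau$ proportional to $\lambda$, the velocity of $u$ is $\Pi\hat d+o(\mu)$. While the point remains regular, $\lambda=o(1)$, and the step ends when*

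$$\sum_{i\notin I}(r_i)_+\xi_i\quad\text{first reaches}\quad(1+o(1))\,\mu\|\Pi\hat d\|^2, \tag{3.4}$$

*where $\xi_i=dr_i/d\tau$. All terms in this sum are nonnegative.*

*(ii) **Releasing step.** Suppose $\hat d=D_I^T\rho$. The target residuals on $I$ are $\bar\mu\rho$, where $\bar\mu=(1+o(1))\mu$. If $\delta$ is the change of $r$ over a unit step, then*

$$\Phi'(\lambda)=(\lambda-1)Q+\sum_{i\in I}(-r_i-\lambda\delta_i)_+\delta_i+\sum_{i\notin I}(r_i+\lambda\delta_i)_+\delta_i, \tag{3.5}$$

*where $Q\ge\varepsilon\omega e^2/\omega'+\|\delta_I\|^2$. For $0\le\lambda\le2$, the term of row $i$ has absolute value at most $2\delta_i^2$.*

**Proof.** In case (i), the equations $G=0$, $r_I=0$ are consistent. The minimal norm direction is

$$\kappa\Pi\hat d-D_I^+r_I,\qquad \kappa=\frac{G+\langle\hat d,D_I^+r_I\rangle}{\|\Pi\hat d\|^2}=(1+o(1))\frac{G}{\|\Pi\hat d\|^2}.$$

Take $\tau=\kappa\lambda$. This gives the velocity, and (3.2) gives $\lambda=o(1)$. For $0\le\lambda\le1$,

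$$\Phi(\lambda)=(1-\lambda)^2\Phi(0)+\tfrac12\sum_{i\notin I}(r_i(\lambda))_+^2.$$

Since $2\Phi(0)=(1+o(1))\mu G$, differentiation gives (3.4).

In case (ii), minimizing (3.3) gives

$$\bar\mu=\frac{G+\langle\rho,r_I\rangle}{\omega'+\|\rho\|^2}=(1+o(1))\mu.$$

The quadratic model of Step 1 has derivative $(\lambda-1)Q$, where $Q$ is its second derivative. The two sums in (3.5) correct this for rows that change sign. ∎

### Heights and velocities

If the sign rows of $p_i$ and $q_i$ are both outside $I$, the minimal norm direction preserves $p_i+q_i$. Hence

$$\text{the change in }q_i\text{ is half the change in the height of source }i. \tag{3.6}$$

If only the row of $q_i$ is in $I$, its target residual is zero.

Put $R=\mu M^{10}H=o(1)$. From $x^2$ onward, we shall maintain the bounds

$$-K\le\text{all heights}\le2^{n+2}K,\qquad \text{heights at }B\le102F,\qquad q_i\ge-8R, \tag{3.7}$$

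with step lengths in $(0,2)$.

These bounds, (3.6) and (2.3) give $q_i\le L$, $p_i\ge F$ and $\|u\|_\infty\le3L$. They also give $v_j\ge F$ except at the nodes $B$. Every route other than a tie or link has slack at least $\Omega/2$. Thus only ties, links and $q$-rows can belong to $I$.

Suppose that $I$ contains all ties and a forest of links. Its rows are then independent. Call the components of this forest *clusters*. The cluster containing the floor is *grounded*, and the others are *floating*.

Within $\ker D_I$, raising a floating cluster $S$ by one increases $\langle\hat d,u\rangle$ by $F(S)$. The least squared norm of such a displacement is $m(S)=\sum_{i\in S}m_i$, where $m_i=2$ if the $q_i$-row is in $I$, and $m_i=3/2$ otherwise. Under $\Pi\hat d$, the grounded cluster therefore stays fixed, and

$$S\text{ has velocity }\frac{F(S)}{m(S)},\qquad \|\Pi\hat d\|^2=\sum_{S\text{ floating}}\frac{F(S)^2}{m(S)}\le4F^2. \tag{3.8}$$

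### The phases

Let $\iota=t\bmod2$. Put $h=101F$ if $t=1$, and $h=3NR$ otherwise. A regular iterate is in **state $t$** if the following conditions hold.

**(a)** Every height differs from the corresponding entry of $K\pi(t/2)$ by at most $h$.

**(b)** Some links of $\mathcal F_t$, called *loose*, have negative residuals. Each is owned by a moving rising node or by a resting sinking node. All belong to copy $\iota$, except that both floor links are loose when $t=1$.

**(c)** The links owned by $X,X',U_{n+1}$ of copy $\iota$ are loose. The slack $\zeta$ of its slow link satisfies $Nh/H\le\zeta\le2M^2$.

**(d)** The ties and the other links of $\mathcal F_t$ have residuals in $(0,R]$. If $t\ge2$, the link $l_t^{\rm out}$ has slack at least $\mu$.

**(e)** All $q_i\ge-8R$. If $t=1$, all $q_i<0$. If $t\ge2$, each ordinary node has had $q_i>0$ since state $2$ was reached.

**Lemma 4.** *The iterate $x^1$ is regular, and $x^2$ is in state $1$.*

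**Proof.** At $u=0$, the set $I$ consists of all dual sign rows. The step is releasing, with $u$-direction $\bar\mu\hat d$.

Initially $e=G(0)/\varepsilon$, so $Q\ge G(0)^2/(2\varepsilon)$. No route is reached for $0\le\lambda\le2$. Formula (3.5) yields

$$|\lambda_0-1|\le\frac{4\varepsilon\bar\mu^2\|\hat d\|^2}{G(0)^2}.$$

Thus $e^1=o(\mu)$ and $u^1=\mu_1(d,s,-s)$, where $\mu_1=(1+o(1))\mu$.

Now $I$ consists of the $q$-rows, and $\Pi\hat d=(d,s,0)$. During this sliding step,

$$v=\tau_1d,\qquad p=\tau_1s,\qquad q=-\mu_2s,$$

where $\tau_1=\mu_1+\tau$ and $\mu_2=(1-\lambda)\mu_1$. A tie or link $(i,j)$ has residual

$$(\tau_1-1)(d_j+s_i)+\mu_2s_i-a_{ij}.$$

Its rate is $(1+o(1))(d_j+s_i)\ge199F$. By (3.4), its residual stays below $3N\mu L^2/(199F)\le R$. The step therefore ends with $\tau_1=1+o(1)$, and only routes with $a_{ij}=0$ can have been reached.

There are at most $2N$ such routes, and each has $s_i/(d_j+s_i)\in[0.49,0.51]$. If one of them ended with nonpositive residual, then $\tau_1-1\le-0.49\mu_2$. The sum in (3.4) would be at most

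$$2N\cdot0.02\,\mu_2(2.1L)^2<\mu NL^2.$$

This is impossible, because $\|\Pi\hat d\|^2\ge1.9(N-2)L^2$. So all these routes end with positive residual. The heights are $\pi^0+o(1)$, and conditions (a)–(e) follow. ∎

**Lemma 5.** *From state $t<T$, the run makes at least two, and finitely many, sliding steps through regular points. It reaches an iterate at which $I$ consists of all ties, the links of $\mathcal F_t\cup\{l_{t+1}^{\rm in}\}$, and possibly some $q$-rows. At that iterate:*

*(i) the slow link of copy $\iota$ has residual in $[\mu H^2,\mu H^3]$;*

*(ii) the other ties and links in $I$ have residuals at most $R$, and all $q_i\ge-8R$;*

*(iii) every link outside $I$ has slack at least $K/4$;*

*(iv) all $q_i<0$ if $t=1$, while $q_i\ge K/5$ at every ordinary node if $t\ge2$.*

**Proof.** Call the ties, the $q$-rows and the links of $\mathcal F_t\cup\{l_{t+1}^{\rm in}\}$ *permitted*. The permitted links form a spanning tree on the nodes and the floor.

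We follow the motion while only permitted rows have been reached, and while (3.7) and the residual upper bounds in (i) and (ii) hold. The estimates below show that none of these conditions can be the first to fail. Positive residuals stay positive, and each step creates a new one. Hence there are only finitely many steps.

*Speeds.* A floating cluster is a subtree of $\mathcal F_t$ whose top node is $Z$ or the owner of a loose link. This remains true when $l_{t+1}^{\rm in}$ enters $I$, because $Z$ is then grounded. For $t\ge2$ this follows from (b), and for $t=1$ it follows from the landing of the nodes $B$ described below.

By (3.8), a floating cluster with top node $i$ has speed between $|F_i|/(4N)$ and $|F_i|$, up to $o(\mu)$. Thus moving clusters rise and resting clusters fall, at speeds at least $25H-o(\mu)$. A cluster whose top has higher rank is strictly faster.

It follows that a loose link outside $I$, other than the slow link, can close only when its support is grounded. Its closing rate is then at least $24H$. The same lower bound applies to $l_{t+1}^{\rm in}$. By (3.4) and (3.8), a row closing at rate at least $12H$ acquires residual at most $\mu M^2H<R$.

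*The $q$-rows.* For $t=1$, they remain in $I$. For $t=2$, every ordinary node rises until it is grounded, which requires a rise of $K/2+o(1)$. By (3.6), its $q_i$ stays positive and reaches at least $K/5$. In later phases its height is at least $K\pi_i(3/2)-K/50$, by the height bounds below, so $q_i\ge K/5$ persists.

For $t\ge2$, the exceptional nodes are resting. Their $q$-rows, when outside $I$, have rate at least $12H$ if the node is floating, and rate $o(\mu)$ if it is grounded.

*Heights and duration.* Let $\eta_i$ be the height of node $i$ minus $K\pi_i(t/2)$. Its source and destination heights differ by at most $R$. Following the forest to its roots and using (b), we obtain

$$\eta_i\ge-2NR\ge-h\quad\text{for resting nodes},\qquad \eta_i\le\eta_Z+o(1)\quad\text{for moving nodes}.$$

The bound on the residual of $l_{t+1}^{\rm in}$ gives $\eta_Z\le K/2+h+1$.

Every step has a floating cluster. So the sum of the moving heights minus the sum of the resting heights increases at rate at least $24H$. The total duration is therefore at most $NK/H$, and the accumulated velocity error is $o(\mu)$. In particular, a $q$-row with rate $o(\mu)$ acquires only an $o(\mu)$ residual. Also,

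$$-K/50\le\eta_i\le K/2+K/50,$$

and resting nodes satisfy $|\eta_i|\le h+1$. This preserves (3.7).

*The slow link.* Until this link closes, $X$ and $X'$ of copy $\iota$ are separate one-node clusters. Their masses are equal: both are $2$ for $t=1$, and both are $3/2$ otherwise. Their forces differ by $1$. The closing rate of the slow link therefore lies in $[0.4,0.7]$.

While some resting node floats, the sum of the resting heights decreases at rate at least $24H$. The initial steps with a floating resting node consequently last at most

$$\frac{2Nh}{24H}\le\frac{\zeta}{12}$$

in total. They end before the slow link is reached. When $t=1$, the only resting nodes are the two nodes $B$. They have identical coordinates and identical blocks of $D_I$, so both floor links acquire positive residual in the same step.

In the next step all resting nodes are grounded. Apart from an $o(\mu)$ contribution from the $q$-rows, only the slow link can contribute to (3.4) before $l_{t+1}^{\rm in}$ is reached. Since $Z$ is floating,

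$$F^2/(4N)\le\|\Pi\hat d\|^2\le4F^2.$$

The slow link thus stops the step with residual in $[2\mu H^2,\mu H^3/2]$. This happens within total time $6M^2$. Every displacement is then at most $7M^3H<K/100$, so $l_{t+1}^{\rm in}$ has not been reached. At least one further sliding step is needed. By (3.2), the remaining sliding steps multiply the slow residual by $1-o(1)$. This proves (i).

*The other links.* The moving end of $l_t^{\rm out}$ can only rise, and its resting end can only fall, up to total error $o(\mu)$. Its slack stays positive by (d).

Every other unpermitted link of copy $\iota$ has slack at least $K$ at $K\pi(t/2)$. The bounds on $\eta$ keep its slack above $K/4$.

In the other copy, all moving nodes are attached to $Z$. Its heights stay within $K/50$ of $K\pi(\theta)$ for some $\theta\in[t/2,(t+1)/2]$. At those reference heights, its unpermitted links have slack at least $K/2$. They too are never reached.

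The sliding steps end when no cluster floats. Then every permitted link is in $I$, and the heights are $K\pi((t+1)/2)+o(1)$. This gives (iii) and completes the proof. ∎

**Lemma 6.** *The step following those of Lemma 5 leads to state $t+1$.*

**Proof.** This is a releasing step. The links in $I$ are $\mathcal F_{t+1}\cup\{l\}$, where $l=l_{t+1}^{\rm out}$. In this proof, moving and resting refer to $\mathcal F_{t+1}$.

*The multipliers.* Raise a set $S$ of nodes by one, increasing $v_i$ and decreasing $p_i$ for $i\in S$. The identity $\hat d=D_I^T\rho$ says that $F(S)$ is the sum of the resulting residual changes, weighted by $\rho$.

Taking for $S$ all moving nodes gives $\rho_l=-F^\circ$, where $|F^\circ-F|\le F/(20N)$.

Next let $S_i$ consist of a node $i\ne Z$ and its descendants in $\mathcal F_{t+1}$. Taking $S=S_i$ shows that the link of $\mathcal F_{t+1}$ owned by $i$ has multiplier

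$$\operatorname{sgn}(F_i)\cdot\begin{cases}
F(S_i)&\text{if }S_i\text{ contains neither end of }l,\\
F(S_i)-F^\circ&\text{if it contains the moving end},\\
F(S_i)+F^\circ&\text{if it contains the resting end}.
\end{cases}$$

All link multipliers therefore have absolute value in $[H,2F]$. Apart from $l$, the negative ones belong exactly to:

- the rising owners on the path from the moving end of $l$ to $Z$;
- the sinking owners on the path from its resting end to the floor.

These owners lie in copy $1-\iota$ and include its $X,X',U_{n+1}$. In particular, the slow link of copy $\iota$ has a positive multiplier.

The $p_i$-coordinate of $\hat d=D_I^T\rho$ gives $s_i=\sum_j\rho_{ij}$. Hence every tie has multiplier in $[90F,2L]$. The $q_i$-coordinate shows that every $q$-row in $I$ has multiplier zero.

*The step length.* Let $\delta_*$ be the residual change of the slow link of copy $\iota$. Lemma 5 gives $|\delta_*|\ge\mu H^2/2$. The other ties and links in $I$ have $|\delta_i|\le2R$, and the $q$-rows in $I$ have $|\delta_i|\le8R$.

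The entire $u$-direction has norm $o(1)$. For $0\le\lambda\le2$, the only rows outside $I$ that can be reached are therefore the $q$-rows of exceptional nodes, and only when $t\ge2$. Each exceptional source is joined to the floor by at most four ties and links of $I$, none of them slow. By (3.6), these rows have $|\delta_i|\le4R$.

Apart from the slow link, at most $3N$ rows contribute to the sums in (3.5). Their total contribution is at most $400NR^2$ in absolute value. Put

$$\lambda_\pm=1\pm\frac{401NR^2}{\delta_*^2}.$$

The interval $[\lambda_-,\lambda_+]$ lies in $(0,2)$. On it, for every $i\in I$,

$$|(\lambda-1)\delta_i|\le\frac{401NR^2}{|\delta_*|}\le802N\mu M^{20}\le\frac{\mu H}{4}. \tag{3.9}$$

The slow link has target residual at least $\bar\mu H$. By (3.9), it stays positive on this interval and contributes nothing to the sums in (3.5). Since $Q\ge\delta_*^2$, we obtain

$$\Phi'(\lambda_-)<0<\Phi'(\lambda_+).$$

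The minimizer lies in this interval, and the slow link makes it unique.

*The new state.* By (3.9), every tie and link in $I$ now has a residual with the sign of its multiplier and absolute value in $[\mu H/2,R]$. This proves (b) and (d) for state $t+1$. Summing along the tree proves (a), and $3N^2R/H\le\mu H/2$ proves (c). All $q$-residuals are at most $8R$, and $|e|$ decreases. The new point is regular and satisfies (3.7).

For $t\ge2$, the ordinary $q_i$ remain positive. For $t=1$, no row outside $I$ contributes to (3.5). Each row with negative multiplier contributes a negative term at $\lambda=1$, and the others contribute zero. Thus the step length exceeds $1$. Every $q_i$ is multiplied by $1-\lambda$ and becomes positive. This proves (e). ∎

**Theorem 2.** *For every sufficiently large $n$, there is an inconsistent transportation problem with $N=4n+13$ sources and $N$ destinations, whose supplies, demands and costs are positive integers of $O(N\log N)$ bits, with the following property.*

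*All its least squares plans are nonnegative. Let $y^0$ be the cheapest one. Algorithm H, applied to (1.2) in exact arithmetic from $(y^0,0)$, satisfies*

$$f(x^k)>\Big(1+\frac1N\Big)f^*,\qquad \sum_{i,j}(-y_{ij}^k)_+>\frac\Delta2,\qquad \|A^T(Ax^k-b)_+\|>1 \tag{3.10}$$

*for every $1\le k\le2^{N/4}$. The same holds for every admissible run.*

**Proof.** By Lemmas 4–6, the run passes through states $1,\dots,T$, with at least three iterations between consecutive states. The bounds defining a state are restored in every phase, so one absolute constant $C$ suffices for the whole run. The iterates $x^k$ are thus regular for

$$1\le k\le2+3(T-1),\qquad\text{where}\quad 2+3(T-1)>2^{N/4}.$$

At these iterates, (3.1), (3.2) and Lemma 2 give

$$f-f^*\ge(1-O(1/N))\frac{\Delta^2}{2N^2},\qquad \sum_{i,j}(-y_{ij})_+=(1+O(1/N))\Delta.$$

The first two inequalities in (3.10) follow.

Consider the direction that increases $v_Z$ and $q_Z$ by one. It increases no violated dual residual, and it increases $\langle\hat d,u\rangle$ by $F$. The derivative of $f$ in this direction is at most $-gF$. Hence $\|\nabla f\|\ge\mu F/3$.

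Finally, take $W=2N\Omega$ and multiply all supplies, demands and costs by $W$. For the scaled data, the residuals of the unweighted system (1.2) at $Wx$ are $W$ times those of our weighted system at $x$. Its iterates and gradients are multiplied by $W$. The first two inequalities are preserved, and $W\mu F/3>1$ gives the third. All data are at most $M^{O(1)}$, and $\log M=O(N\log N)$. ∎

**Corollary 1.** *Replace the pseudoinverse in Step 1 by $J$ iterations of an inner solver. Suppose that, for each row submatrix, its output is linear in the right-hand side and converges to the minimal norm least squares solution as $J\to\infty$. Then, on each problem of Theorem 2 and from the same starting point, (3.10) holds for $1\le k\le2^{N/4}$ whenever $J$ is sufficiently large.*

*In particular, this applies to HKE and HDWE, with convergent parameter choices and inner iterations started at zero.*

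**Proof.** Suppose that the conclusion fails along a sequence $J\to\infty$. We extract subsequences inductively in $k$.

If the $k$-th iterates converge to a point $x^k$, pass to a subsequence on which their index sets agree. By continuity, this set is admissible at $x^k$. The computed directions converge to its exact direction. The convex functions in the line searches converge pointwise to a function with a unique minimizer, so their minimizers converge as well.

The first $\lfloor2^{N/4}\rfloor$ iterates thus converge along a subsequence to those of an admissible run. The inequalities (3.10) are strict, which gives a contradiction. ∎

**Remark 1.** *Carp et al. (2016) stop when $\|A^T(Ax^k-b)_+\|\le10^{-14}$. By (3.10), none of these iterates passes that test.*

## 4. Algorithm Han without the gap row

Deleting the gap row from (1.2) leaves a totally unimodular matrix. The next result shows that Theorem 2 has no analogue for such matrices. Its proof uses an error bound in the manner of Hoffman (1952).

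We use two standard facts about a totally unimodular matrix (see Schrijver, 1986). Inverses of its nonsingular square submatrices have entries $0,\pm1$. Each vector in its kernel is a positive combination of sign-compatible $\{0,\pm1\}$-vectors in that kernel.

**Theorem 3.** *Let $A$ be totally unimodular, with at most $m$ rows and at most $m$ columns. For every $b$ and $x^0$, algorithm H satisfies*

$$f(x^{k+1})-f^*\le\Big(1-\frac1{4m^6}\Big)\big(f(x^k)-f^*\big).$$

*If $b$ is integral, it reaches an exact least squares solution within*

$$O\big(m^6\,(m+\log(1+f(x^0)))\big)$$

*iterations.*

**Proof.** At an iterate $x^k$, write

$$r=Ax^k-b,\quad I=I_k,\quad \delta=Ad^k,\quad w=\|\delta_I\|,\quad E=f(x^k)-f^*.$$

A largest nonsingular square submatrix of $A_I$ gives $\|d^k\|\le mw$. Thus $\|\delta\|\le m^2w$. The normal equations give $\langle r_+,\delta\rangle=-w^2$, so

$$f(x^k+\lambda d^k)\le f(x^k)-\lambda w^2+\tfrac12\lambda^2m^4w^2.$$

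The exact line search therefore yields

$$f(x^k)-f(x^{k+1})\ge\frac{w^2}{2m^4}. \tag{4.1}$$

Let $\rho$ equal $r+\delta$ on $I$ and zero elsewhere. Then $A^T\rho=0$ and $\|\rho-r_+\|=w$. Decompose $\rho$ into sign-compatible $\{0,\pm1\}$-vectors in $\ker A^T$.

The terms having a negative entry have total coefficient at most $\|(-\rho)_+\|_1\le\sqrt m\,w$. Removing them leaves $\rho'\ge0$, supported on $I$, with $A^T\rho'=0$ and $\|\rho'-r_+\|\le(m+1)w$. For every $x$,

$$f(x)\ge\langle\rho',Ax-b\rangle-\tfrac12\|\rho'\|^2=f(x^k)-\tfrac12\|\rho'-r_+\|^2.$$

Hence $E\le2m^2w^2$. Together with (4.1), this proves the contraction.

Now suppose that $b$ is integral. Let $r^*=(Ax^*-b)_+$ for a minimizer $x^*$. Since $A^Tr^*=0$, we have $\|r_+-r^*\|^2\le2E$. By (4.1),

$$\|\rho-r^*\|\le(1+m^2)\sqrt{2E}.$$

Both $\rho$ and $r^*$ are least squares residuals of totally unimodular systems of equations with integer right-hand sides, extended by zeros. By Cramer's rule and the Cauchy–Binet formula, their entries have denominators at most $2^m$. They are therefore equal once their distance is below $4^{-m}$. The contraction ensures this at all iterates after the stated number of iterations.

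At such an iterate, the rows of $I$ remain nonnegative for $0\le\lambda\le1$. On this interval, the derivative along the step is

$$(\lambda-1)w^2+\sum_{i\notin I}(r_i+\lambda\delta_i)_+\delta_i.$$

Unless $x^k$ is optimal, $w>0$ and $0<\lambda_k\le1$. If $\lambda_k=1$, the sum vanishes and $(Ax^{k+1}-b)_+=r^*$. Otherwise a new row is violated, and $I_{k+1}$ strictly contains $I_k$. At most $m+1$ further iterations are needed. ∎

**Corollary 2.** *For an inconsistent transportation problem with integer data, a least squares solution of (1.2) can be obtained in polynomially many iterations of H, followed by one explicit shift. The set of least squares plans does not depend on $c$.*

**Proof.** Delete the gap row and run H from zero. Theorem 3 applies. The primal and dual rows are now independent systems, and the dual rows are feasible, so the result satisfies them.

Adding $a\ge0$ to every $v_j$ and $q_i$ preserves dual feasibility and decreases the gap residual by $a\Delta$. For large enough $a$, the gap row is satisfied too. Thus the least squares plans of (1.2) are exactly those of its primal rows. ∎

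## 5. Conclusions

Han's algorithm is not polynomial on the primal-dual systems of unbalanced inconsistent transportation problems. It can spend exponentially many iterations without producing a nonnegative plan or reaching relative objective accuracy $1/N$. Sufficiently accurate projection-based inner solvers inherit this behaviour.

The cause is the gap row. Without it, the algorithm is polynomial for integer data. When demand exceeds supply, that row also has no effect on which plans are least squares solutions. It is therefore preferable to delete it and to minimize cost separately over the least squares plans.

The lower bound is a worst-case statement in exact arithmetic. Its data range over exponentially different scales, and its deficit is a very small fraction of total demand. The proof does not cover balanced problems, the start $x^0=0$, or a fixed small number of inner iterations.
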